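# ON HÖLDER ERROR BOUNDS AND ISOLATED KKT POINTS, WITH AN APPLICATION TO SQP METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi and Wei proved that a Karush–Kuhn–Tucker (KKT) point of a $C^2$ nonlinear program is isolated under the constant positive linear dependence condition and the strong second-order sufficiency conditions. Later work reduced these hypotheses to a Lipschitz error bound for the constraints and quadratic growth. We determine exactly how far the exponent of the error bound can be lowered, for every integer order of growth. Let $r\ge1$ and $s\ge2$ be integers. Suppose that the objective is $C^r$ and grows with order $r$ on the feasible set near $x^*$, and that the constraints are $C^s$ and satisfy a local error bound with exponent $\gamma\in(0,1]$. We prove that $x^*$ is an isolated KKT point if $\gamma>1/2$ and either $s>r$ and $\gamma\ge r/s$, or $s=r$ and $\gamma\ge (r+1)/(r+2)$. For every other triple $(r,s,\gamma)$ we give a counterexample. Under quadratic growth, the exact requirements are thus $\gamma\ge3/4$ for $C^2$ constraints, $\gamma\ge2/3$ for $C^3$ constraints, and $\gamma>1/2$ for $C^4$ or smoother constraints. We deduce that a general sequential quadratic programming (SQP) method having such an $x^*$ as a limit point converges to it, provided that its Hessian estimates are bounded, its search directions tend to zero, and the cone-continuity property holds at the other feasible points nearby.

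**Key words.** constrained optimization, isolated KKT point, constraint qualification, Hölder error bound, growth condition, SQP method

**AMS subject classifications.** 90C30, 90C31, 90C55

## 1. Introduction

We study the nonlinear program

$$\min\{f(x)\mid x\in X\},\qquad X=\{x\in\mathbb R^n\mid g(x)\le0,\ h(x)=0\},\tag{1.1}$$

with continuously differentiable data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, and $h:\mathbb R^n\to\mathbb R^p$. It is convenient to put $N=m+2p$ and

$$G=(g,h,-h):\mathbb R^n\to\mathbb R^N,\qquad \varphi(x)=\max\{0,G_1(x),\dots,G_N(x)\}.$$

Then $X=\{x\mid G(x)\le0\}$, and $\varphi$ measures the constraint violation. A point $x\in X$ is a *Karush–Kuhn–Tucker (KKT) point* if some *multiplier* $\lambda\in\mathbb R^N$ satisfies

$$\nabla f(x)+G'(x)^T\lambda=0,\qquad\lambda\ge0,\qquad\lambda^TG(x)=0.\tag{1.2}$$

A KKT point is *isolated* if it is not a limit of other KKT points. Its multiplier need not be unique.

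Qi and Wei [13] based their convergence analysis of sequential quadratic programming (SQP) methods on two theorems about the constant positive linear dependence condition (CPLD). The first says that, under the CPLD, a limit of approximate KKT points is a KKT point [13, Theorem 2.7]. The second says that, for $C^2$ data, the CPLD and the strong second-order sufficiency conditions (SSOSC) make a KKT point isolated [13, Theorem 3.2]. Together they yield convergence of the whole sequence of iterates when the steps tend to zero [13, Theorems 3.3 and 4.3].

The first theorem has reached its final form: Andreani, Martínez, Ramos, and Silva [3] showed that the cone-continuity property is the weakest condition on the constraints under which it holds. This paper is about the second. How much regularity of the constraints is needed for a minimizer to be an isolated KKT point? What happens when the objective grows more slowly than a quadratic?

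Robinson [14] proved isolatedness under the Mangasarian–Fromovitz constraint qualification (MFCQ) and second-order sufficiency for all multipliers, and showed that second-order sufficiency alone is not enough. Anitescu [4] kept the MFCQ and required only quadratic growth. Chieu, Hien, Nghia, and Tuan [7] replaced the MFCQ by the Lipschitz error bound $\operatorname{dist}(x,X)\le\kappa\varphi(x)$, also called the metric subregularity constraint qualification; see [11, 8] for extensions. Their result contains [13, Theorem 3.2], and its constraint qualification is the weakest one known to us for this purpose with general smooth data. For semialgebraic problems no constraint qualification is needed to exclude nearby stationary points. Drusvyatskiy and Ioffe [9] and Phạm [12] give quantitative results for semialgebraic functions under quadratic and higher-order growth, respectively. Those arguments depend on tameness, which smooth functions do not have in general.

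In section 2 we recall the error bound $\operatorname{dist}(x,X)\le\kappa\varphi(x)^\gamma$ and growth of order $r$. In section 3 we prove the main theorem. For integers $r\ge1$ and $s\ge2$, a $C^r$ objective, and $C^s$ constraints, these two conditions make $x^*$ an isolated KKT point whenever

$$\gamma>\frac12\quad\text{and}\quad\left[\ s>r,\ \ \gamma\ge\frac rs\qquad\text{or}\qquad s=r,\ \ \gamma\ge\frac{r+1}{r+2}\ \right].\tag{1.3}$$

The isolatedness theorems of [14, 4, 13], and that of [7] for problem (1.1), all lie in the single case $r=s=2$, $\gamma=1$. With the same smoothness and growth, (1.3) allows every $\gamma\ge3/4$. The theorem also bounds $\|x-x^*\|$ by the KKT residual at nearby feasible points. It covers feasible sets that are not semialgebraic and have no $C^2$ description with a Lipschitz error bound.

In section 4 we show that isolatedness can fail for every triple outside (1.3). In section 5 we apply the main theorem to approximate KKT sequences and to the general SQP method of [13]. We do not consider the superlinear convergence results of that paper.

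We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $G'(x)$ for the Jacobian of $G$. A *minor* of a matrix is the determinant of a square submatrix of any size. The tangent cone $T_X(x)$ consists of all limits of quotients $(x^j-x)/\theta_j$ with $x^j\in X$ and $\theta_j\downarrow0$. The letter $C$ denotes a positive constant that may change from line to line.

## 2. The Hölder error bound and the growth condition

From now on, $G$ is at least $C^2$.

**Definition 2.1.** *Let $\gamma\in(0,1]$. The error bound $\mathrm{EB}(\gamma)$ holds at $x^*\in X$ if there is a $\kappa>0$ such that*

$$\operatorname{dist}(x,X)\le\kappa\,\varphi(x)^\gamma\quad\text{for all } x\in\mathbb R^n \text{ near } x^*.$$

**Definition 2.2.** *Let $r\ge1$ be an integer. Growth of order $r$ holds at $x^*\in X$ if there is an $\alpha>0$ such that*

$$f(x)\ge f(x^*)+\alpha\|x-x^*\|^r\quad\text{for all } x\in X \text{ near } x^*.$$

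The first condition becomes weaker as $\gamma$ decreases, and the second becomes weaker as $r$ increases. The MFCQ implies the CPLD, and the CPLD implies $\mathrm{EB}(1)$ [1, 2].

The SSOSC of [13] require, for every multiplier, that the Hessian of the Lagrangian be positive definite on the subspace orthogonal to $\nabla f(x^*)$, to the gradients of the equality constraints, and to the gradients of the inequality constraints with positive multipliers. They imply the ordinary second-order sufficiency conditions. The latter, even for one multiplier, imply growth of order 2 without any constraint qualification [14].

The next fact is known in essence; compare Yang and Meng [15].

**Proposition 2.3.** *If $x^*$ is a local minimizer of* (1.1) *and $\mathrm{EB}(\gamma)$ holds at $x^*$ with $\gamma>1/2$, then $x^*$ is a KKT point.*

*Proof.* Let $\nabla G_i(x^*)^Td\le0$ for all $i$ with $G_i(x^*)=0$. As $\theta\downarrow0$, we have $\varphi(x^*+\theta d)=O(\theta^2)$, and hence $\operatorname{dist}(x^*+\theta d,X)=O(\theta^{2\gamma})=o(\theta)$. Thus $d\in T_X(x^*)$, so $\nabla f(x^*)^Td\ge0$. Farkas' lemma gives (1.2). □

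A Hölder error bound is automatically a Lipschitz one outside a thin layer around $X$. This will account for the threshold in the case $s=r$.

**Proposition 2.4.** *If $\mathrm{EB}(\gamma)$ holds at $x^*$ with $\gamma<1$, then for all $x$ near $x^*$,*

$$\operatorname{dist}(x,X)\le C\Big(\varphi(x)+\min\big\{\varphi(x)^\gamma,\ \|x-x^*\|^{\gamma/(1-\gamma)}\big\}\Big).\tag{2.1}$$

*Proof.* Let $t=\|x-x^*\|$, let $\bar x$ be a point of $X$ nearest to $x$, and let $D=\|\bar x-x\|\le t$. There is a constant $L$ such that, for small $t$,

$$|G_i(x+y)-G_i(x)-\nabla G_i(x^*)^Ty|\le Lt\|y\|\qquad(\|y\|\le t,\ 1\le i\le N).\tag{2.2}$$

Hence $y=\bar x-x$ solves the linear system

$$G_i(x)+\nabla G_i(x^*)^Ty\le LtD,\qquad 1\le i\le N.$$

Let $\tilde y$ be its solution of least norm, so that $\|\tilde y\|\le D$. By Hoffman's lemma [10], the distance from a point to the solution set of a consistent system $Ay\le b$ is at most a constant, depending only on $A$, times the largest violation at that point. Applied at $y=0$, this gives $\|\tilde y\|\le H\varphi(x)$ with $H$ independent of $x$.

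By (2.2), $\varphi(x+\tilde y)\le2LtD$. Therefore

$$D\le H\varphi(x)+\kappa(2LtD)^\gamma.$$

Either $D\le2H\varphi(x)$, or $D\le2\kappa(2LtD)^\gamma$. In the second case $D\le Ct^{\gamma/(1-\gamma)}$. Since also $D\le\kappa\varphi(x)^\gamma$, (2.1) follows. □

## 3. Isolated KKT points

Our aim is to find a tangent descent direction at every feasible point $x\ne x^*$ near $x^*$. We first replace the data by their Taylor polynomials at $x^*$ and construct a descent curve through $x$ for this polynomial model. The curve may leave $X$, so we correct it at the parameter values $\theta_0,\theta_0/2,\theta_0/4,\dots$. Each correction changes the direction slightly, and the changes are summable when $\gamma>1/2$.

The comparison of a smooth function with its Taylor polynomial comes from the theory of sufficiency of jets. Inequality (3.14) below is a constrained counterpart of the Bochnak–Łojasiewicz inequality for analytic functions [6].

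### 3.1. Curves and linear systems

We use Hironaka's resolution of singularities in the following form.

**Theorem 3.1** (see Bierstone and Milman [5, Corollary 4.9]). *Let $Q$ be a real analytic function on $\mathbb R^n$, not identically zero. There are a real analytic manifold $M$ and a proper surjective real analytic map $\pi:M\to\mathbb R^n$ with the following property. Near each point of $M$, in suitable analytic coordinates centered at that point, $Q\circ\pi$ is a monomial times a nowhere vanishing analytic function.*

**Proposition 3.2.** *Let $\mathcal Q$ be a finite set of polynomials on $\mathbb R^n$. There are a constant $C_0\ge1$ and a neighborhood $U$ of $0$ with the following property. For each $x\in U$ there are a smooth curve $c:[0,1]\to\mathbb R^n$ with $c(0)=x$ and smooth functions $\omega_Q$ on $[0,1]$, $Q\in\mathcal Q$, such that*

$$Q(c(\theta))=Q(x)\,\omega_Q(\theta),\qquad\omega_Q(0)=1,\qquad C_0^{-1}\le\omega_Q\le C_0,\qquad|\omega_Q'|,\,|\omega_Q''|\le C_0,\tag{3.1}$$

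*and*

$$\omega_Q'(0)\le-\tfrac12\quad\text{if } Q(0)=0.\tag{3.2}$$

*Proof.* For the zero polynomial take $\omega_Q(\theta)=e^{-\theta}$. Apply Theorem 3.1 to the product of the other members of $\mathcal Q$, and let $a\in\pi^{-1}(0)$. The ring of analytic germs has unique factorization, so a factor of a monomial times a unit has the same form. Thus there are coordinates $\xi$ centered at $a$ and a closed coordinate ball $V_a$ centered at $a$ such that, on a neighborhood of $V_a$,

$$Q(\pi(\xi))=\xi^{\beta_Q}u_Q(\xi)$$

for each nonzero $Q\in\mathcal Q$. Here $\beta_Q$ is a multi-index, and $u_Q$ is analytic and nowhere zero. Shrink $V_a$ so that $|\xi^T\nabla u_Q(\xi)|\le\frac12|u_Q(\xi)|$ on it. If $Q(0)=0$, then $|\beta_Q|\ge1$.

The interiors of finitely many of these balls cover the compact set $\pi^{-1}(0)$. Since $\pi$ is proper, they cover $\pi^{-1}(U)$ for some neighborhood $U$ of $0$. Given $x\in U$, write $x=\pi(\xi)$ with $\xi$ in one of these balls, and set

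$$c(\theta)=\pi(e^{-\theta}\xi),\qquad\omega_Q(\theta)=e^{-|\beta_Q|\theta}\,\frac{u_Q(e^{-\theta}\xi)}{u_Q(\xi)}.$$

The identities in (3.1) are immediate. The bounds are uniform in $x$ because only finitely many compact balls are used. Finally,

$$\omega_Q'(0)=-|\beta_Q|-\frac{\xi^T\nabla u_Q(\xi)}{u_Q(\xi)},$$

which gives (3.2). □

The next proposition involves no condition number. This matters because we shall apply it to matrices that may be arbitrarily close to losing rank. Its proof uses the standard device of a basis of maximal volume.

**Proposition 3.3.** *Let $A$ and $\hat A$ be $N\times n$ matrices, and let $0\le\vartheta\le1/2$. Suppose that every minor $\Delta$ satisfies $|\Delta(\hat A)-\Delta(A)|\le\vartheta|\Delta(A)|$. Then for each $y\in\mathbb R^n$ there is a $\hat y\in\mathbb R^n$ such that*

$$\|\hat y-y\|\le4n\vartheta\|y\|,\qquad|(\hat A\hat y)_i-(Ay)_i|\le4n\vartheta\,|(Ay)_i|\quad(1\le i\le N).$$

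*Proof.* Append the $n$ rows of the identity matrix to both matrices, and denote the rows of the enlarged matrices by $A_i$ and $\hat A_i$, $1\le i\le N+n$. Each $n\times n$ minor of an enlarged matrix is, up to sign, either 1 or a minor of the original matrix. So these minors also satisfy the hypothesis.

For $\delta>0$ put $w_i=|A_iy|+\delta$. Choose a set $J$ of $n$ row indices that maximizes $|\det A_J|/\prod_{l\in J}w_l$. The maximum is positive, so $A_J$ and $\hat A_J$ are invertible. Write

$$A_i=\sum_{l\in J}m_{il}A_l,\qquad\hat A_i=\sum_{l\in J}\hat m_{il}\hat A_l.$$

By Cramer's rule, $m_{il}$ is the determinant obtained from $A_J$ by replacing $A_l$ with $A_i$, divided by $\det A_J$. The same holds for $\hat m_{il}$ with $\hat A$. The choice of $J$ and the hypothesis on the minors give, respectively,

$$|m_{il}|\,w_l\le w_i,\qquad|\hat m_{il}-m_{il}|\le\frac{2\vartheta}{1-\vartheta}|m_{il}|\le4\vartheta|m_{il}|.$$

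Define $\hat y$ by $\hat A_J\hat y=A_Jy$. Then, for every $i$,

$$|\hat A_i\hat y-A_iy|\le4\vartheta\sum_{l\in J}|m_{il}|\,|A_ly|\le4n\vartheta\,(|A_iy|+\delta).$$

Let $\delta\to0$ along a sequence on which $J$, and hence $\hat y$, is constant. The first $N$ rows give the second assertion, and the appended rows give the first. □

### 3.2. Construction of a tangent direction

In this subsection $x^*=0\in X$, $f(0)=0$, $f$ is $C^r$, and $G$ is $C^s$, where $r\ge1$ and $s\ge2$ are integers. Let $P_0$ be the Taylor polynomial of degree $r$ of $f$ at $0$. For $1\le i\le N$, let $P_i$ be the Taylor polynomial of degree $s$ of $G_i$ at $0$, and let $R_i=G_i-P_i$.

Let $\mathcal Q$ consist of the coordinate functions, the polynomials $P_0,\dots,P_N$, and all minors of the Jacobian of $(P_1,\dots,P_N)$. For $x$ near $0$, let $c$ be the curve given by Proposition 3.2, and write $\omega_i=\omega_{P_i}$ and $t=\|x\|$. Since $\mathcal Q$ contains the coordinate functions,

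$$\|c(\theta)\|,\ \|c'(\theta)\|,\ \|c''(\theta)\|\le C_0t\qquad(0\le\theta\le1).\tag{3.3}$$

**Proposition 3.4.** *Suppose that $\mathrm{EB}(\gamma)$ holds at $0$ with $1/2<\gamma<1$, and put $\nu=(2\gamma-1)/(2-2\gamma)$. Then, as $x\to0$ in $X\setminus\{0\}$,*

$$\operatorname{dist}(c'(0),T_X(x))=o(t^{s\gamma})\qquad\text{and}\qquad\operatorname{dist}(c'(0),T_X(x))=o\big(t^s+t^{s/2+\nu}\big).\tag{3.4}$$

*Proof.* All constants below are independent of $x$, and $t$ is assumed small. Define

$$\eta=t^{s+1}+\max\big\{t^l\|\nabla^lR_i(z)\|\ \big|\ \|z\|\le C_0t,\ 1\le i\le N,\ l=0,1,2\big\}.$$

Taylor's theorem gives $0<\eta=o(t^s)$. As $s\ge2$, we may assume that $\sqrt\eta\le t$. For $\sigma\ge0$ put

$$E(\sigma)=\sigma+\min\{\sigma^\gamma,\ t^{\gamma/(1-\gamma)}\}.$$

This function is nondecreasing, and $E(K\sigma)\le KE(\sigma)$ for $K\ge1$. By Proposition 2.4,

$$\operatorname{dist}(z,X)\le CE(\varphi(z))\qquad\text{if } \|z\|\le(C_0+1)t.\tag{3.5}$$

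*Step 1: linearization along the curve.* For $1\le i\le N$ define a scalar and two row vectors by

$$a_i(\theta)=\frac{G_i(c(\theta))}{\omega_i(\theta)},\qquad A_i(\theta)=\frac{\nabla P_i(c(\theta))^T}{\omega_i(\theta)},\qquad B_i(\theta)=\frac{\nabla R_i(c(\theta))^T}{\omega_i(\theta)}.$$

By (3.1), $a_i(\theta)=P_i(x)+R_i(c(\theta))/\omega_i(\theta)$, and the first term does not depend on $\theta$. Hence (3.1), (3.3), and the definition of $\eta$ give

$$a_i(0)=G_i(x)\le0,\qquad|a_i'|+|a_i''|\le C\eta,\qquad\|B_i\|+\|B_i'\|\le C\eta/t.\tag{3.6}$$

Put $\ell_i(\theta,y)=a_i(\theta)+A_i(\theta)y+B_i(\theta)y$. Since $G$ is $C^2$,

$$\left|\frac{G_i(c(\theta)+y)}{\omega_i(\theta)}-\ell_i(\theta,y)\right|\le C\|y\|^2\qquad(\|y\|\le t).\tag{3.7}$$

Let $A(\theta)$ be the matrix with rows $A_i(\theta)$. Each of its minors has the form

$$Q(x)\,\frac{\omega_Q(\theta)}{\prod_{i\in J}\omega_i(\theta)}$$

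for some $Q\in\mathcal Q$ and some index set $J$. The fraction is bounded below by a positive constant and has a bounded derivative. Therefore every minor $\Delta$ satisfies

$$|\Delta(A(\theta/2))-\Delta(A(\theta))|\le C\theta\,|\Delta(A(\theta))|.\tag{3.8}$$

*Step 2: halving the parameter.* We claim that there are constants $\theta_0\in(0,1]$ and $C_1$ with the following property. If $0<\theta\le\theta_0$, $c(\theta)+y\in X$, and $\|y\|\le\sqrt\eta\,\theta$, then there is a $y^+$ such that

$$c(\theta/2)+y^+\in X,\qquad\|y^+\|\le\tfrac12(1+C_1\theta)\|y\|+C_1E(\eta\theta^2).\tag{3.9}$$

For small $\theta_0$, (3.8) and Proposition 3.3 provide a $\hat y$ with

$$\|\hat y-y\|\le C\theta\|y\|\le\|y\|,\qquad|A_i(\theta/2)\hat y-A_i(\theta)y|\le C\theta\,|A_i(\theta)y|\quad(1\le i\le N).\tag{3.10}$$

Fix $i$ and abbreviate $\ell_i=\ell_i(\theta,y)$. By (3.7) and the feasibility of $c(\theta)+y$,

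$$\ell_i\le C\eta\theta^2.\tag{3.11}$$

Since $\|y\|\le t\theta$, (3.6) and (3.10) yield

$$\begin{aligned}
|A_i(\theta)y|&\le|\ell_i|+|a_i(\theta)|+|B_i(\theta)y|\le|\ell_i|+|a_i(0)|+C\eta\theta,\\
|B_i(\theta/2)\hat y-B_i(\theta)y|&\le C(\eta/t)\,\theta\|y\|\le C\eta\theta^2,\\
|2a_i(\theta/2)-a_i(0)-a_i(\theta)|&\le C\eta\theta^2.
\end{aligned}$$

Combining these three estimates with (3.10), we obtain

$$\begin{aligned}
2\ell_i(\theta/2,\hat y/2)&=2a_i(\theta/2)+A_i(\theta/2)\hat y+B_i(\theta/2)\hat y\\
&\le a_i(0)+\ell_i+C\theta\big(|a_i(0)|+|\ell_i|\big)+C\eta\theta^2.
\end{aligned}$$

Decrease $\theta_0$ so that $C\theta_0\le1$ for the constant in the last line. We have $a_i(0)+|a_i(0)|=0$, and $\ell_i+|\ell_i|\le C\eta\theta^2$ by (3.11). It follows that $\ell_i(\theta/2,\hat y/2)\le C\eta\theta^2$ for every $i$. Since $\|\hat y/2\|\le\sqrt\eta\,\theta$, (3.7) now gives

$$\varphi\big(c(\theta/2)+\hat y/2\big)\le C\eta\theta^2.$$

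Let $c(\theta/2)+y^+$ be a point of $X$ nearest to $c(\theta/2)+\hat y/2$. Then (3.9) follows from (3.5) and (3.10).

*Step 3: the sum of the corrections.* Put

$$\theta_j=2^{-j}\theta_0,\qquad\sigma_j=\frac{E(\eta\theta_j^2)}{\theta_j},\qquad S=\sum_{j\ge0}\sigma_j.$$

Because $2\gamma>1$,

$$S\le\sum_{j\ge0}\big(\eta\theta_j+\eta^\gamma\theta_j^{2\gamma-1}\big)\le C\eta^\gamma.\tag{3.12}$$

For a second bound let $\rho_j=\sqrt\eta\,\theta_j$ and $\tau=t^{1/(2-2\gamma)}$. Then

$$\sigma_j=\eta\theta_j+\sqrt\eta\,\min\{\rho_j^{2\gamma-1},\ \tau^{2\gamma}/\rho_j\}.$$

Sum the minimum separately over the indices with $\rho_j\le\tau$ and those with $\rho_j>\tau$. Both sums are geometric, and each is at most $C\tau^{2\gamma-1}=Ct^\nu$. Thus

$$S\le C\big(\eta+\sqrt\eta\,t^\nu\big).\tag{3.13}$$

*Step 4: iteration.* By (3.6), $\varphi(c(\theta_0))\le C\eta$. As $\theta_0$ is now fixed, (3.5) gives a $y^0$ with $c(\theta_0)+y^0\in X$ and $\|y^0\|/\theta_0\le C_2\sigma_0$ for a constant $C_2$.

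We construct $y^{j+1}$ from $y^j$ by Step 2 with $\theta=\theta_j$. This is possible as long as $b_j=\|y^j\|/\theta_j$ is at most $\sqrt\eta$, and then

$$b_{j+1}\le(1+C_1\theta_j)b_j+2C_1\sigma_j.$$

Since $\sum_j\theta_j\le2$, every $b_j$ constructed in this way satisfies

$$b_j\le e^{2C_1}(C_2+2C_1)S.$$

By (3.12) and $\gamma>1/2$, the right-hand side is less than $\sqrt\eta$ for small $t$. Hence the construction never stops.

The points $c(\theta_j)+y^j$ are feasible, and the quotients $(c(\theta_j)+y^j-x)/\theta_j$ are bounded. Any limit point $d$ of these quotients belongs to $T_X(x)$ and satisfies $\|d-c'(0)\|\le CS$. Now (3.4) follows from (3.12), (3.13), and $\eta=o(t^s)$. □

### 3.3. The main theorem

**Definition 3.5.** *Let $r\ge1$ and $s\ge2$ be integers, and let $\gamma\in(0,1]$. The triple $(r,s,\gamma)$ is admissible if it satisfies* (1.3).

For $x\in X$ define

$$\chi(x)=\max\{-\nabla f(x)^Td\mid d\in T_X(x),\ \|d\|\le1\}.$$

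If $\lambda\ge0$ and $\lambda^TG(x)=0$, then $\lambda^TG'(x)d\le0$ for all $d\in T_X(x)$, and so

$$\chi(x)\le\|\nabla f(x)+G'(x)^T\lambda\|.$$

Thus $\chi$ is a lower bound for the KKT residual, and it vanishes at KKT points.

**Theorem 3.6.** *Let $(r,s,\gamma)$ be admissible, let $f$ be $C^r$, and let $g$ and $h$ be $C^s$. Suppose that $\mathrm{EB}(\gamma)$ and growth of order $r$ hold at $x^*\in X$. Then $x^*$ is an isolated KKT point of* (1.1). *Moreover, there is a constant $C$ such that, for all $x\in X\setminus\{x^*\}$ near $x^*$,*

$$f(x)-f(x^*)\le C\|x-x^*\|\,\chi(x)\tag{3.14}$$

*and*

$$\|x-x^*\|^{r-1}\le C\chi(x).\tag{3.15}$$

*Proof.* By Proposition 2.3, $x^*$ is a KKT point. We may assume that $x^*=0$ and $f(0)=0$. We may also assume that $\gamma<1$, since $\gamma=1$ can be replaced by $(r+1)/(r+2)$ without losing admissibility.

Let $x\in X\setminus\{0\}$ be near $0$, and use the notation of subsection 3.2. If $s>r$, then $s\gamma\ge r$, and we use the first estimate in (3.4). If $s=r$, then $\gamma\ge(r+1)/(r+2)$, which is equivalent to $\nu\ge r/2$, and we use the second. In both cases there is a $d\in T_X(x)$ with

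$$\|d-c'(0)\|=o(t^r).$$

By (3.3), $\|d\|\le Ct$.

Taylor's theorem gives $f(x)=P_0(x)+o(t^r)$ and $\nabla f(x)=\nabla P_0(x)+o(t^{r-1})$. Since $f(x)\ge\alpha t^r$, we have $P_0(x)>0$ for small $t$. Using (3.1)–(3.3) and $P_0(0)=0$, we find

$$\begin{aligned}
\nabla f(x)^Td&=\nabla P_0(x)^Tc'(0)+o(t^r)\\
&=\omega_0'(0)P_0(x)+o(t^r)\\
&\le-\tfrac12f(x)+o(t^r)\le-\tfrac13f(x)
\end{aligned}$$

for small $t$. Together with $\|d\|\le Ct$, this proves (3.14). The growth condition then gives (3.15). In particular $\chi(x)>0$, so $x$ is not a KKT point. □

**Corollary 3.7.** *Let $f$ be $C^2$, and let growth of order $2$ hold at $x^*$. Then $x^*$ is an isolated KKT point in each of the following cases:*

1. *$g$ and $h$ are $C^2$, and $\mathrm{EB}(3/4)$ holds at $x^*$;*
2. *$g$ and $h$ are $C^3$, and $\mathrm{EB}(2/3)$ holds at $x^*$;*
3. *$g$ and $h$ are $C^4$, and $\mathrm{EB}(\gamma)$ holds at $x^*$ for some $\gamma>1/2$.*

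*Remark.* By the implications recalled in section 2, case 1 contains [13, Theorem 3.2]. Theorem 3.6 also improves that result when the CPLD is retained. For $C^r$ data with $r\ge2$, the SSOSC may be replaced by growth of order $r$. For $C^\infty$ data, growth of any finite order and $\mathrm{EB}(\gamma)$ with any $\gamma>1/2$ suffice.

The next example shows that the gain cannot be obtained by rewriting the constraints and applying the earlier theorems. Here and in section 4 we use the $C^\infty$ function

$$\psi_0(t)=e^{-1/t}\sin(1/t)\quad(t>0),\qquad\psi_0(t)=0\quad(t\le0).$$

In the examples, $t$ denotes a coordinate.

**Example 3.8.** In the variables $(t,y,z)\in\mathbb R^3$, consider

$$\min\ z+t^2+y^2\quad\text{subject to}\quad-z\le0,\quad\psi_0(t)-y^2-t^2z-z^2\le0.$$

Growth of order 2 holds at the origin. To check the error bound it suffices to consider points with $z\ge0$. If such a point is infeasible, then $t>0$ and $\varphi\le e^{-1/t}$, and raising $z$ by $\varphi/t^2$ restores feasibility. Since

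$$\varphi/t^2\le\varphi^\gamma e^{-(1-\gamma)/t}/t^2,$$

$\mathrm{EB}(\gamma)$ holds for every $\gamma<1$. Hence Corollary 3.7 applies.

The set $X$ is not semialgebraic, because its intersection with the $t$-axis has infinitely many components. Nor does it have a $C^2$ description satisfying $\mathrm{EB}(1)$ at the origin. To see this, let $t\downarrow0$ through values with $\sin(1/t)=1$, and put $a=e^{-1/t}$. The points $(t,\pm\sqrt a,0)$ are feasible. For any $C^2$ description, the violation at their midpoint $(t,0,0)$ is therefore $O(a)$, and $\mathrm{EB}(1)$ would put the midpoint within $O(a)$ of $X$. But on the ball of radius $a/(2t^2)$ around the midpoint, the second constraint function is at least $(\frac12-o(1))a>0$. So the distance is at least $a/(2t^2)$.

## 4. Sharpness of the thresholds

**Theorem 4.1.** *Let $r\ge1$ and $s\ge2$ be integers, let $\gamma\in(0,1]$, and suppose that $(r,s,\gamma)$ is not admissible. Then there is a problem* (1.1) *with a polynomial objective and $C^s$ inequality constraints such that $\mathrm{EB}(\gamma)$ and growth of order $r$ hold at the origin, and the origin is a KKT point that is not isolated.*

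*Proof.* We use two elementary observations when checking error bounds. First, $\varphi$ is locally Lipschitz, so we may begin by moving a given point $x$ through a distance $O(\varphi(x))$. Second, for $a,b,t>0$ and $\sigma\ge0$,

$$\min\{t^a,\ \sigma t^{-b}\}\le\sigma^{a/(a+b)}.\tag{4.1}$$

The following four cases cover all triples that are not admissible.

*Case 1: $\gamma\le1/2$.* In the variables $(t,y)$ consider

$$\min\ t\quad\text{subject to}\quad y-t\le0,\quad-y-t\le0,\quad\psi_0(t)-y^2\le0.$$

The data are $C^\infty$, and the origin is a KKT point. Growth of order 1, and hence of every order, holds there.

To prove $\mathrm{EB}(1/2)$, first replace $t$ by $\max\{t,|y|\}$. If the new point is infeasible, then $y^2<\psi_0(t)\le t^2$. Increasing $|y|$ to $\sqrt{\psi_0(t)}$ restores feasibility and moves the point by at most $(\psi_0(t)-y^2)^{1/2}$.

At $t_j=1/(2\pi j)$ we have $\psi_0(t_j)=0$ and $\psi_0'(t_j)<0$. So $(t_j,0)$ is a KKT point, with multiplier $-1/\psi_0'(t_j)$ for the last constraint.

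For Cases 2 and 3, in which $r\ge2$, we use the problem

$$\min\ z+t^r\quad\text{subject to}\quad-t\le0,\quad-z\le0,\quad\psi(t)-t^\beta z\le0,\tag{4.2}$$

where $\beta\in\{0,1\}$ and $\psi(t)=0$ for $t\le0$. The origin is a KKT point with growth of order $r$. Put $F(t)=t^r+t^{-\beta}\psi(t)$ for $t>0$. If $\psi(t)\ge0$ and $F'(t)=0$, then $(t,t^{-\beta}\psi(t))$ is a KKT point, with multiplier $t^{-\beta}$ for the last constraint. It suffices to find such values of $t$ tending to zero.

*Case 2: $s<r$.* Take $\beta=0$ and $\psi(t)=t^{s+1/2}\sin^2(\ln t)$ for $t>0$. This function is $C^s$ and nonnegative. The MFCQ holds at the origin, and so does $\mathrm{EB}(1)$.

Let $t_j=e^{-j\pi}$. At both endpoints of $[t_{j+1},t_j]$ we have $F\le t_j^r$, whereas

$$F(e^{-\pi/2}t_j)\ge(e^{-\pi/2}t_j)^{s+1/2}>t_j^r$$

for large $j$. Hence $F$ has a critical point in this interval.

*Case 3: $s=r$ and $\gamma<(r+1)/(r+2)$.* Choose $\delta\in(0,1/2)$ so small that $a=r+1-2\delta$ satisfies $a/(a+1)\ge\gamma$. Take $\beta=1$ and

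$$\psi(t)=t^{a+1}-t^{r+\delta}\sin^2(\ln t)\qquad(t>0).$$

Both exponents exceed $r$, so $\psi$ is $C^r$.

For the error bound we may assume that $t,z\ge0$. If $t=0$, the point is feasible. Otherwise it becomes feasible when $z$ is raised by

$$\max\{0,\ \psi(t)/t-z\}\le\min\{t^a,\ \varphi/t\}.$$

By (4.1), $\mathrm{EB}(a/(a+1))$ holds.

Let $t_j=e^{-j\pi}$, and let $[t_j^-,t_j^+]$ be the component of $\{t>0\mid\psi(t)\ge0\}$ containing $t_j$. On it, $\sin^2(\ln t)\le t^{2-3\delta}$. For large $j$ it therefore lies in $\{|\ln(t/t_j)|<\pi/2\}$, and $|\ln(t_j^\pm/t_j)|=O(t_j^{1-3\delta/2})$. Since $\psi(t_j^\pm)=0$,

$$F(t_j^\pm)=t_j^r+O\big(t_j^{r+1-3\delta/2}\big)<t_j^r+t_j^{r+1-2\delta}=F(t_j)$$

for large $j$. Hence $F$ has a critical point in $(t_j^-,t_j^+)$.

*Case 4: $s>r$ and $1/2<\gamma<r/s$.* Here $r\ge2$. Put $\beta=s-r\ge1$. For $j\ge2$ let $t_j=4^{-j}$ and $y_j=t_j/j^2$, and let $\Omega_j$ be the closed axis-parallel square with center $(t_j,y_j)$ and side $y_j$. These squares are disjoint and lie in $\{0<y<t\}$.

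Choose a $C^\infty$ function $b:\mathbb R^2\to[0,1]$ with support in $(-\frac12,\frac12)^2$ and $b(0)=1$. Define

$$W(t,y)=\sum_{j\ge2}\frac1j\,b\Big(\frac{t-t_j}{y_j},\frac{y-y_j}{y_j}\Big),\qquad\psi(t,y)=y^sW(t,y).$$

The derivatives of order $l\le s$ of the $j$th term of $\psi$ are $O(y_j^{s-l}/j)$. As the supports are disjoint, the series for $\psi$ converges in the $C^s$ norm. So $\psi$ is $C^s$.

In the variables $(t,y,z_0,\dots,z_s)$, minimize $z_s+t^r$ subject to

$$0\le y\le t,\qquad0\le z_i\le t^r\quad(0\le i\le s),\tag{4.3}$$

$$\psi(t,y)-t^\beta z_0\le0,\tag{4.4}$$

$$tz_{i-1}-yz_i\le0\quad(1\le i\le s).\tag{4.5}$$

The origin is a KKT point. Nearby feasible points have norm $O(t)$, so growth of order $r$ holds. For $t>0$ and $0\le y\le t$, define

$$\bar z_i(t,y)=t^r(y/t)^{s-i}W(t,y)\qquad(0\le i\le s).$$

This vector satisfies (4.3), and it satisfies (4.4) and (4.5) with equality.

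We first find the KKT points. The objective value at $(t,y,\bar z(t,y))$ is $F(t,y)=t^r(1+W(t,y))$. On the boundary of $\Omega_j$ it is at most $t_j^r(1+j^{-2})^r$, and at the center it equals $t_j^r(1+j^{-1})$. So for large $j$ it has a critical point $(t,y)$ in the interior of $\Omega_j$.

Assign zero multipliers to (4.3), the multiplier $\lambda_0$ to (4.4), and the multipliers $\lambda_i$ to (4.5), where

$$\lambda_s=1/y,\qquad\lambda_i=(t/y)\lambda_{i+1}\quad(1\le i<s),\qquad\lambda_0=t^{1-\beta}\lambda_1.$$

These are positive and make the $z$-gradient of the Lagrangian vanish. With the multipliers held fixed, the Lagrangian equals $F$ on the graph of $\bar z$. By the chain rule, its $(t,y)$-gradient at $(t,y,\bar z(t,y))$ equals $\nabla F(t,y)=0$. We have thus found KKT points tending to the origin.

It remains to prove the error bound. By truncating $t$, then $y$, then the $z_i$, we may assume that (4.3) holds. If $t=0$, the point is the origin. Let $0<t\le1$, and define

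$$z_s'=z_s,\qquad z_{i-1}'=\min\{z_{i-1},\ (y/t)z_i'\}\quad(i=s,\dots,1).$$

Then $z'$ satisfies (4.3) and (4.5). Also $z_{i-1}-z_{i-1}'\le\varphi/t+(z_i-z_i')$, so

$$0\le z_i-z_i'\le s\varphi/t\qquad(0\le i\le s).$$

Let $z''$ be the componentwise maximum of $z'$ and $\bar z$. The componentwise maximum of two solutions of (4.5) is again a solution, so $(t,y,z'')$ is feasible. If $W(t,y)=0$, then $z''=z'$. Otherwise $(t,y)$ lies in some $\Omega_j$. Since $z_i'\ge(t/y)^iz_0'$ and $\bar z_i=(t/y)^i\bar z_0$,

$$\bar z_i-z_i'\le(t/y)^i(\bar z_0-z_0')\le(t/y)^s\big(\varphi t^{-\beta}+s\varphi t^{-1}\big).$$

On $\Omega_j$ we have $t/y\le3j^2$ and $t\le2\cdot4^{-j}$. Hence $(t/y)^s\le C_\delta t^{-\delta}$ for each $\delta>0$. As both $z_i$ and $z_i''$ lie in $[0,t^r]$, (4.1) gives

$$|z_i''-z_i|\le C\min\{t^r,\ \varphi t^{-\beta-\delta}\}\le C\varphi^{r/(s+\delta)}.$$

Choosing $\delta$ with $r/(s+\delta)\ge\gamma$ proves $\mathrm{EB}(\gamma)$. □

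*Remark.* The problem in Case 1 satisfies the SSOSC, since the relevant subspace is $\{0\}$ for every multiplier. So does the problem in Case 3 when $r=2$: the subspace is the $t$-axis, and the second derivative of the Lagrangian along it is 2 for every multiplier. Thus the thresholds $3/4$ for $C^2$ data and $1/2$ for $C^\infty$ data remain exact under the full second-order hypothesis of [13].

## 5. Convergence of a general SQP method

The first definition below is [13, Definition 2.5], expressed in terms of $G$. The second is from [3].

**Definition 5.1.** *A sequence $\{x^k\}$ is an approximate KKT sequence if there are $\lambda^k\ge0$ and $\delta^k\to0$ in $\mathbb R^N$ such that*

$$\nabla f(x^k)+G'(x^k)^T\lambda^k\to0,\qquad G(x^k)\le\delta^k,\qquad(\lambda^k)^T\big(G(x^k)-\delta^k\big)=0.$$

**Definition 5.2.** *For $x\in X$ and $y\in\mathbb R^n$ let*

$$K_x(y)=\{G'(y)^T\lambda\mid\lambda\ge0,\ \lambda^TG(x)=0\}.$$

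*The cone-continuity property (CCP) holds at $x$ if the conditions $y^k\to x$, $w^k\in K_x(y^k)$, and $w^k\to w$ imply $w\in K_x(x)$.*

We assume the following at a feasible point $x^*$:

(H1) the hypotheses of Theorem 3.6 hold;

(H2) the CCP holds at every feasible point $x\ne x^*$ near $x^*$.

The CPLD at $x^*$ implies the condition called constant rank of the subspace component, which persists at nearby feasible points [2] and implies the CCP [3]. So for $C^2$ data, the CPLD and the SSOSC imply (H1) and (H2). The converse fails. In Example 3.8 the MFCQ holds at every feasible point except the origin, with the direction $(0,0,1)$. That example therefore satisfies (H1) and (H2), but not $\mathrm{EB}(1)$.

**Theorem 5.3.** *Assume* (H1) *and* (H2). *Let $\{x^k\}$ have $x^*$ as a limit point, and let $\|x^{k+1}-x^k\|\to0$. Suppose that every convergent subsequence of $\{x^k\}$ is an approximate KKT sequence, as is the case if $\{x^k\}$ itself is one. Then $x^k\to x^*$.*

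*Proof.* By Theorem 3.6 and (H2), there is an $\varepsilon>0$ such that every feasible $x$ with $0<\|x-x^*\|\le\varepsilon$ satisfies the CCP and is not a KKT point.

Suppose that $x^k\not\to x^*$. After decreasing $\varepsilon$, we have $\|x^k-x^*\|>\varepsilon$ for infinitely many $k$. Since $x^*$ is a limit point and the steps tend to zero, infinitely many iterates satisfy $\varepsilon/2\le\|x^k-x^*\|\le\varepsilon$. A subsequence of these converges to a point $\bar x$ in the same annulus.

This subsequence is an approximate KKT sequence. Hence $\bar x$ is feasible, and $\lambda_i^k=0$ for large $k$ whenever $G_i(\bar x)<0$. The vectors $G'(x^k)^T\lambda^k$ thus eventually belong to $K_{\bar x}(x^k)$, and they converge to $-\nabla f(\bar x)$. By the CCP, $\bar x$ is a KKT point, contrary to the choice of $\varepsilon$. □

The argument just given follows that of [13, Theorem 3.3], with Theorem 3.6 supplying isolatedness. We now apply it to the general method of [13, section 4].

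**Algorithm A.** Fix $C_A>0$ and a starting point $x^0$. For $k=0,1,\dots$, do the following.

*Step 1.* Choose a symmetric positive definite matrix $H_k$, and let $d^k$ solve

$$\min\ \nabla f(x^k)^Td+\tfrac12d^TH_kd\quad\text{subject to}\quad G(x^k)+G'(x^k)d\le0.$$

Terminate if $d^k=0$.

*Step 2.* Choose $\alpha_k\in(0,1]$ and a correction $\bar d^k$ with $\|\bar d^k\|\le C_A\|d^k\|$. Put $x^{k+1}=x^k+\alpha_kd^k+\bar d^k$.

As in [13], the subproblems are assumed to be feasible.

**Theorem 5.4.** *Suppose that Algorithm A generates an infinite sequence with $\{H_k\}$ bounded and $d^k\to0$. If* (H1) *and* (H2) *hold at a feasible limit point $x^*$ of $\{x^k\}$, then $x^*$ is a KKT point and $x^k\to x^*$.*

*Proof.* Put $\delta^k=-G'(x^k)d^k$. The optimality conditions of the subproblem give $\lambda^k\ge0$ with

$$\nabla f(x^k)+G'(x^k)^T\lambda^k=-H_kd^k,\qquad G(x^k)\le\delta^k,\qquad(\lambda^k)^T\big(G(x^k)-\delta^k\big)=0.$$

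Along any convergent subsequence of $\{x^k\}$, both $H_kd^k$ and $\delta^k$ tend to zero. Such a subsequence is therefore an approximate KKT sequence. Moreover, $\|x^{k+1}-x^k\|\le(1+C_A)\|d^k\|\to0$. Theorems 3.6 and 5.3 give the conclusion. □

*Remark.* Theorems 5.3 and 5.4 contain Theorems 3.3 and 4.3 of [13], respectively. The exactness proved in section 4 concerns isolatedness. We do not claim that (1.3) is necessary for convergence of the iterates.
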